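# COLLECTION-INDEPENDENT LANGUAGE IDENTIFICATION FROM POLYNOMIALLY MANY EXAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mehrotra, Saberi, Velegkas, and Yi (2026) showed that a single rule for coloring the prefixes of examples makes all countable collections of languages non-uniformly identifiable. We ask how many examples such a *collection-independent* rule needs. We measure a rule by the number of distinct colored examples, chosen by an adversary, that suffice to determine which of the first $j$ strings belong to the target. For the known rule, this number is exponential in $j$. We prove that it can be made polynomial if and only if there are more colors than letters in the alphabet. With $s$ letters and $q\le s$ colors, the optimal growth is $2^{j\log_q s}$ up to polynomial factors. If $q>s^{1+1/k}$ for an integer $k\geq 1$, then one rule achieves $j^{k+o(1)}$ for all $j$ and all languages at once. For binary strings, the known two-color rule is therefore optimal, three colors give $j^{2+o(1)}$, and five give $j^{1+o(1)}$. The last bound cannot be made linear: no finite palette achieves $O(j\log j)$. The construction adds up infinitely many random codes in one fixed palette, and lets each code read slightly less of the example than the one before it.

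## 1 INTRODUCTION

How much can a learner infer from examples that it did not choose? In the model of Gold (1967), an adversary lists the strings of a target language from a known countable collection, and the learner's guesses must eventually settle on the target. Few collections can be learned in this way (Angluin, 1980), but annotating the examples changes the picture (Peng et al., 2026). Charikar et al. (2026b) model annotations as *color traces*: every prefix of every example carries a color, which depends on the target and comes from a finite palette.

Mehrotra et al. (2026) require more of the learner. In *non-uniform identification*, it must be correct as soon as it holds $d^*(L)$ distinct examples of the target $L$, whichever examples these are. Of the variants they study, color traces alone make this possible for every countable collection. Their coloring is also *collection independent*: the colors of a language are fixed without knowing which languages it will be compared with.

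Their rule is short. List all strings as $x_1,x_2,\dots$, and color every prefix of length $j$ by whether $x_j\in L$. Two languages that first disagree on $x_j$ are then separated by any example of length at least $j$. However, the adversary can present the shorter examples first, and there are exponentially many. Over a binary alphabet, $n$ examples may reveal only about $\log_2 n$ membership bits through their colors.

**Why count membership bits?** A collection-independent rule cannot encode the index of the target, because there is no collection to index. It has to describe the language itself. We therefore ask for the largest number $f(j)$ of distinct colored examples that can leave the membership of $x_1,\dots,x_j$ undetermined. We call $f$ the *sample profile* of the rule. It controls the thresholds in all collections at once: if $L_i$ differs from each of $L_1,\dots,L_{i-1}$ within the first $j$ strings, then $f(j)+1$ examples identify $L_i$ (Proposition 2.1).

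To our knowledge, no rule with a subexponential profile is known for any finite palette, and no lower bound has been proved. This raises two questions.

- **Q1:** Does collection independence force an exponential number of examples, or can a fixed palette avoid it?
- **Q2:** If it can be avoided, can each example reveal about one new membership bit?

### 1.1 Our Contributions

Throughout, the alphabet has $s\ge2$ letters and the palette has $q\ge 2$ colors. Our first result shows that small palettes do force exponential cost.

**Informal Theorem 1** (Few colors; see Theorem 3.1)**.** *If $q\le s$, every collection-independent rule needs $\Omega(2^{j\log_q s})$ examples for infinitely many $j$. Some rule matches this bound for all $j$, up to a polynomial factor.*

For binary strings and two colors, the rule of Mehrotra et al. (2026) matches the lower bound up to a constant factor. Our main result completes the answer to **Q1**: one color more than the number of letters reduces the cost to a polynomial.

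**Informal Theorem 2** (More colors than letters; see Theorem 3.2)**.** *If $q>s^{1+1/k}$ for an integer $k\ge1$, some collection-independent rule needs at most $j^{k+o(1)}$ examples.*

Taking $k=1$ nearly answers **Q2** in the affirmative. With five colors, *any* $n$ distinct examples of *any* binary language determine its first $n^{1-o(1)}$ membership bits. Positive examples in adversarial order are thus almost as informative as the labeled strings $x_1,\dots,x_n$. Our last result shows that some loss is unavoidable.

**Informal Theorem 3** (No linear rule; see Theorem 3.5)**.** *No collection-independent rule with a finite palette has profile $O(j\log j)$.*

| Palette | Colors when $s=2$ | Upper bound | Lower bound (infinitely many $j$) |
|---|---|---|---|
| $q\le s$ | $2$ | $2^{j\log_q s}\,j^{O(1)}$ | $\Omega(2^{j\log_q s})$ |
| $q>s^{1+1/k}$ | $3,4$ (with $k=2$) | $j^{k+o(1)}$ | $\omega(j\log j)$ |
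| $q>s^2$ | $5$ or more | $j^{1+o(1)}$ | $\omega(j\log j)$ |

**Technical Overview.** For a single value of $j$, standard random coding works. Give each pattern of the first $j$ membership bits an independent random coloring. When $q>s$, the strings on which two patterns have equal traces form a subcritical branching process, and a union bound shows that there are $O(j)$ of them.

The difficulty is to serve all $j$ together. Suppose we aim for a polynomial profile. The code for the first $j$ bits must start working at depth $O(\log j)$, and it cannot finish before depth $\Omega(j)$. So the number of scales that need a given depth is unbounded. Giving each scale its own part of the color would require an infinite palette. Adding the codes modulo $q$ keeps the palette finite, but then the adversary can choose the later membership bits to cancel the code for the earlier ones.

We do add the codes, which we call *layers*, and we limit cancellation by restricting which letters each layer reads. Every position receives a *key* in $[0,1)$. A layer arranges the letters of an example in an array, with rows determined by position and columns determined by key. Its check on column $b$ reads only columns $1,\dots,b$. At the places where this check is written, all later layers read only columns $1,\dots,b-1$. They can therefore shift the check, but the shift is the same for all strings that share those columns. This nesting uses up a small fraction of the positions for each layer, and the fractions have a small sum.

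An induction over columns shows that few strings have *long* continuations with equal traces. Short continuations could still multiply, because choices made in different columns can be combined freely. We control them with a second check, which acts as a parity check across $k$ bands of columns and costs a factor $s^{1/k}$ in the palette. This is the source of the exponent $k$.

### 1.2 Further Related Work

**Identification with colors.** The rule of Charikar et al. (2026b) uses $s+1$ colors, depends only on the language, and gives identification in the limit. Its profile is infinite: over a binary alphabet, $\Sigma^*$ and $\Sigma^*\setminus\{0\}$ receive equal traces on every string that starts with $1$. Charikar et al. (2026a) give a collection-independent, necessarily non-Borel, rule with one bit per example. Rules with one color per example cannot give non-uniform identification of all collections (Mehrotra et al., 2026, Theorem 3.10). The closest earlier result is Theorem 3.9 of Mehrotra et al. (2026), whose rule has profile $\Theta(s^j)$.

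**Coding theory.** Our problem resembles priority encoding transmission (Albanese et al., 1996) and multilevel diversity coding (Yeung & Zhang, 1999), where more packets reveal a longer prefix of a message. Those constructions give each priority its own part of a packet. Here packets have constant size, lie on a tree, and serve infinitely many priorities. Theorem 3.5 adapts the entropy argument from that literature, and the lower bound in Theorem 3.1 adapts the double counting of Plotkin (1960). Adding codewords for different priorities goes back to Cover (1972). For a single $j$, our colorings are codes in a poset metric on a tree (Brualdi et al., 1995; Barg et al., 2014). They differ from the tree codes of Schulman (1996), where the message is a path and the coloring is public.

## 2 PRELIMINARIES

Let $\Sigma$ be an alphabet of size $s\geq2$, and let $x_1,x_2,\dots$ list $\Sigma^*$ in order of length. A language is a subset of $\Sigma^*$. Its $j$-th *membership bit* indicates whether it contains $x_j$. Logarithms are in base $2$ unless marked otherwise.

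**Definition 1** (Trace colorings; Charikar et al., 2026b; Mehrotra et al., 2026)**.** *A collection-independent trace coloring scheme $c$ with palette $P$, or* scheme *for short, assigns a function $\mathrm{tr}_L:\Sigma^*\to P$ to every language $L$. The* trace *$c_L(v)\in P^{|v|+1}$ of a string $v$ lists the values of $\mathrm{tr}_L$ on the prefixes of $v$, starting with the empty prefix.*

An identifier for a countable collection $\mathcal L=\{L_1,L_2,\dots\}$ receives the pairs $(v,c_L(v))$ as $v$ runs through an enumeration of the target $L$. It *non-uniformly identifies* $\mathcal L$ if it converges to every target and, for each $L\in\mathcal L$, is correct whenever it has seen at least $d^*(L)$ distinct examples. Two targets can be confused on exactly the examples in

$$B(L,L',c)=\{v\in L\cap L' : c_L(v)=c_{L'}(v)\}.$$

**Definition 2** (Sample profile)**.** *The sample profile $f_c(j)$ of a scheme $c$ is the supremum of $|B(L,L',c)|$ over all infinite languages $L,L'$ that disagree on at least one of $x_1,\dots,x_j$.*

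The profile is nondecreasing, and it determines the thresholds in the following sense.

**Proposition 2.1.** *Fix a scheme $c$.*

1. *Let $\mathcal L$ be a collection of infinite languages in which $L_i$ disagrees with each earlier language on one of $x_1,\dots,x_j$. The identifier that outputs the first consistent language is correct on $L_i$ after $f_c(j)+1$ distinct examples.*
2. *For every positive integer $d\le f_c(j)$, some two infinite languages disagree on one of $x_1,\dots,x_j$ and admit no identifier with both thresholds at most $d$.*

*Proof.* A language $L'$ is consistent with colored examples of $L$ exactly when they all lie in $B(L,L',c)$. This gives (1). For (2), choose a pair with $|B(L,L',c)|\ge d$ and present $d$ strings from this set. □

## 3 OUR RESULTS

### 3.1 Identification with Few Colors

Our first result, proved in Appendix A.1, determines the optimal exponential rate when $q\le s$.

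**Theorem 3.1.** *Let $2\le q\le s$ and $\gamma=\log_q s$.*

1. *Every scheme with $q$ colors satisfies $\limsup_{j\to\infty} f_c(j)/2^{\gamma j}>0$.*
2. *Some scheme with $q$ colors satisfies $f_c(j)=O(j^{2\gamma}2^{\gamma j})$. If $q$ is a power of two, some scheme satisfies $f_c(j)=O(2^{\gamma j})$.*

The lower bound uses only cofinite languages, so it also applies to rules that are defined only for regular languages.

### 3.2 Identification with More Colors than Letters

The proof of our main result is in Appendix A.2.

**Theorem 3.2** (Polynomial sample profile)**.** *Let $k\geq1$ be an integer with $q>s^{1+1/k}$. There is a scheme with $q$ colors such that, for all $j\ge2$,*

$$f_c(j)\le j^{k}\cdot 2^{O((\log j)^{9/10})}.$$

*The implied constant depends only on $q$, $s$ and $k$. Each color $\mathrm{tr}_L(v)$ is computable from finitely many membership queries to $L$.*

Every $q>s$ satisfies the hypothesis for some $k$. Together with Theorem 3.1, this gives a characterization.

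**Corollary 3.3.** *For $q,s\ge2$, the following are equivalent:*

1. *$q>s$.*
2. *Some scheme with $q$ colors has a polynomially bounded profile.*
3. *Some scheme with $q$ colors has profile $o(2^j)$.*

**Remark 3.4** (Finite languages and corrupted examples)**.** The proof encodes an arbitrary infinite binary sequence, and it bounds the number of *all* strings with equal traces. To allow finite languages, we can follow Mehrotra et al. (2026) and begin the sequence with a bit that records whether $L$ is infinite. The identifier guesses the set of examples seen if that set is a consistent member of $\mathcal L$, and otherwise guesses the first consistent language. It identifies finite targets once they are exhausted, and it keeps the bound of Theorem 3.2 on infinite targets.

The bound also tolerates corruption. If more than $(n+f_c(j))/2$ of $n$ distinct colored examples are genuine, the first $j$ membership bits are still determined. Indeed, any two languages that explain this many examples share more than $f_c(j)$ of them.

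### 3.3 A Lower Bound for Every Finite Palette

For $q>s^2$, Theorem 3.2 gives the profile $j^{1+o(1)}$. The next result, proved in Appendix A.3, shows that this exponent is optimal and that the $o(1)$ cannot be removed.

**Theorem 3.5.** *Every scheme with a finite palette satisfies $\limsup_{j\to\infty} f_c(j)/(j\log j)=\infty$.*

## 4 CONCLUSION

Collection-independent color traces allow identification from polynomially many examples exactly when the palette is larger than the alphabet. We determine the optimal exponential rate for $q\le s$ and the optimal polynomial exponent for $q>s^2$. For $s<q\le s^2$ we do not know the optimal exponent; for binary strings and three colors it lies between $1$ and $2$. Our tables are found by exhaustive search, and it is also open whether a polynomial profile can be achieved with efficient coloring and decoding.

## A FULL RESULTS AND PROOFS

Both lower bounds use the cofinite languages

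$$L_y=\Sigma^*\setminus\{x_j: j\le n,\ y_j=0\},\qquad y\in\{0,1\}^n .$$

At least $2^h-1$ strings are shorter than $h$. So if $n<2^h$, every string of length at least $h$ belongs to every $L_y$.

### A.1 Proofs for Identification with Few Colors

*Proof of Theorem 3.1.*

**Part 1 (Lower bound):** Suppose $f_c(j)=o(2^{\gamma j})$. By monotonicity, $f_c$ is finite everywhere. Take a large $m$, and let $n$ be the least integer with $2^n\ge4q^{m+1}$. Then $n=\Theta(m)$, so all strings of length at least $m/2$ belong to every $L_y$.

Draw $Y,Y'\in\{0,1\}^n$ independently and uniformly. Let $Z$ count the strings $v$ with $m/2\le|v|\le m$ that have the same trace under $L_Y$ and $L_{Y'}$. A string of length $h$ has at most $q^{h+1}$ possible traces, so by Cauchy–Schwarz,

$$\mathbb E Z\ \ge\ \mu:=\sum_{m/2\le h\le m}s^hq^{-h-1}.$$

With probability $2^{-j}$, the first difference between $Y$ and $Y'$ is at $j$, and then $Z\le f_c(j)$. The event $Y=Y'$ contributes at most $2^{-n}\cdot2s^m\le\mu/2$ to $\mathbb EZ$. Hence

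$$\sum_{j\le n}2^{-j}f_c(j)\ \ge\ \mu/2 .$$

If $q=s$, the left side is $o(n)$, while $\mu\ge m/(2q)=\Omega(n)$. If $q<s$, the left side is $o(2^{(\gamma-1)n})$, while $\mu\ge q^{(\gamma-1)m-1}=\Omega(2^{(\gamma-1)n})$. Both cases are contradictory for large $m$.

**Part 2 (Upper bound):** There are fewer than $s^{h+1}=(q^{h+1})^\gamma$ strings of length at most $h$. It therefore suffices to bound $q^{h+1}$ when two traces agree on a string of length $h$.

If $q$ is a power of two, color each string of length $h$ by the $(h+1)$-st group of $\log q$ membership bits. If two languages first disagree on $x_j$, equal traces at length $h$ imply $q^{h+1}<2^j$.

For general $q$, put $\xi_j=2^{-j-2}\left(1+\frac1{j+1}\right)$ for $j\ge0$, and

$$r(L)=\sum_{j:\,x_j\in L}(\xi_{j-1}-\xi_j)\in[0,1/2].$$

If $L$ and $L'$ first disagree on $x_j$, then

$$|r(L)-r(L')|\ge\xi_{j-1}-2\xi_j=\frac{2^{-j-1}}{j(j+1)} .$$

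Color each string of length $h$ by the $(h+1)$-st base-$q$ digit of $r(L)$. Equal traces at length $h$ then imply $q^{h+1}\le2^{j+1}j(j+1)$. □

### A.2 Proofs for Identification with More Colors than Letters

We first construct one layer, which must withstand interference of a restricted form. We then arrange the layers so that their interference has this form.

#### A.2.1 A single layer

Fix integers $k\ge1$ and $S\ge2$ and a real $\alpha\in(0,1)$. In this subsection, implied constants and the meaning of "large" depend only on these three numbers. Let $t$ be a large multiple of $k$, and let $J$ be an integer with $1\le J\le2^{t^5}$. Let $\Lambda$ be a set and $G,H$ abelian groups with

$$|\Lambda|=\lambda:=S^{t^3},\qquad \lambda^{1+\alpha}\le|G|\le\lambda^2,\qquad |H|=\lambda^{t/k}.$$

**Arrays and trees.** For $0\le b\le t$, let $\mathcal W_b$ be the set of arrays with entries in $\Lambda$, with $b$ columns and at most $J$ rows. An element of $\mathcal W_0$ records only its number of rows. We write $u\rho$ for the array $u$ with the row $\rho$ appended, and call $u$ the parent of $u\rho$. A *tree* is a subset of $\mathcal W_b$ that is closed under taking parents. We write $u[b]$ for the first $b$ columns of $u$, and $T[b]=\{u[b]:u\in T\}$.

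A tree with $n$ nodes is determined by its shape as an ordered rooted tree and by the last row of each node. So $\mathcal W_b$ contains at most $(4\lambda^t)^n$ such trees.

Split the $t$ columns into $k$ consecutive *bands* of $t/k$ columns each. For a row $\rho$, let $\rho_b$ be its entry in column $b$, and let $\rho_{(\kappa)}$ be its restriction to band $\kappa$.

**Tables.** A layer consists of functions

$$g_b:\{0,1\}^J\times\mathcal W_b\times\Lambda\to G\quad(1\le b\le t),$$
$$h_\kappa:\{0,1\}^J\times\mathcal W_t\times\Lambda^{t/k}\to H\quad(1\le\kappa\le k),$$

which we call *tables*. Given distinct $y,y'\in\{0,1\}^J$ and a table $\phi$, write $\Delta\phi(u,\beta)=\phi(y,u,\beta)-\phi(y',u,\beta)$.

**Definition 3** (Masked tree)**.** *A tree $T\subseteq\mathcal W_t$ is* masked *if there are $y\neq y'$ and functions $z_b:\mathcal W_{b-1}\to G$ and $z:\mathcal W_t\to H$ such that every $u\rho\in T$ satisfies*

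$$\Delta g_b(u[b],\rho_b)=z_b(u[b-1])\qquad(1\le b\le t),\tag{1}$$

$$\sum_{\kappa=1}^k\Delta h_\kappa(u,\rho_{(\kappa)})=z(u).\tag{2}$$

The masks $z_b$ and $z$ will represent the later layers. They are arbitrary and may depend on the tables.

**Lemma A.1** (Layer lemma)**.** *For large $t$, there are tables under which every masked tree has at most $J^k\,2^{O(t^4\log t)}$ nodes.*

The proof uses two properties of random tables. Set

$$N=2^{(k+1)t^5},\qquad D=\lceil4(k+3)t^2/\alpha\rceil .$$

For a table $\phi$, a pair $y\ne y'$ and an array $u$, let $\nu_\phi(u)$ be the size of the largest fiber of the map $\beta\mapsto\Delta\phi(u,\beta)$.

**Lemma A.2.** *For large $t$, there are tables such that the following hold for all $y\neq y'$.*

1. *Let $1\le b\le t$, and let $U\subseteq\mathcal W_b$ be a tree with at most $N$ nodes and at most $|U|/D$ leaves. If some function $z_b$ satisfies $\Delta g_b(u,\rho_b)=z_b(u[b-1])$ for all $u\rho\in U$, then $|U|\le t^2\,(J+|U[b-1]|)$.*
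2. *For every table $\phi$ and every tree $U$ of arrays in its domain, $\sum_{u\in U}\nu_\phi(u)\le2J+t^5|U|$.*

*Proof.* Choose all table entries independently and uniformly. We show that each property fails with probability $o(1)$ as $t\to\infty$, uniformly in $J$.

**Part 1 (Trees with few leaves):** Fix $b$, $n=|U|\geq1$ and $n'=|U[b-1]|$, so that $n'\le n\le N$. There are at most $4^J$ pairs $(y,y')$, at most $(4\lambda^t)^{n'}$ trees $V=U[b-1]$, and at most $\lambda^{2n'}$ restrictions of $z_b$ to $V$.

Given $V$, the tree $U$ is determined by its shape, the column-$b$ entry in the last row of each node, and the image in $V$ of each *leaf*. Indeed, every node is an ancestor of a leaf, whose image supplies the node's first $b-1$ columns. So there are at most $(4\lambda)^nN^{n/D}$ choices of $U$.

Fix all these choices, and select one child of each internal node of $U$. This gives at least $n-n/D$ equations, and they involve disjoint table entries. They all hold with probability at most $\lambda^{-(1+\alpha)(n-n/D)}\le\lambda^{-(1+\alpha)n+2n/D}$.

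Since $N\le\lambda^{(k+1)t^2}$, the choice of $D$ gives $N^{n/D}\lambda^{2n/D}\le\lambda^{\alpha n/4}$. Also $4\le\lambda^{\alpha/4}$ for large $t$. Thus the probability that any choice with these values of $b,n,n'$ satisfies its equations is at most

$$\lambda^{J+(t+3)n'-\alpha n/2}.$$

If $n>t^2(J+n')$ and $t$ is large, this is at most $\lambda^{-\alpha n/4}$. Summing over $b$, $n'$ and $n$ bounds the failure probability by $t\sum_{n\ge1}n\lambda^{-\alpha n/4}=o(1)$.

**Part 2 (Fibers):** Fix $\phi$, the pair $(y,y')$, a tree $U$ with $n\geq1$ nodes, and a group element $\zeta_u$ for each $u\in U$. For given $\phi$ and $n$, there are at most $4^J(4\lambda^{2t})^n$ such choices. Let $Z$ count the pairs $(u,\beta)$ with $u\in U$ and $\Delta\phi(u,\beta)=\zeta_u$.

The range of $\phi$ is at least as large as the set of possible $\beta$. So $Z$ is a sum of independent indicators with $\mathbb EZ\le n$, and $\mathbb E\,2^Z\le e^n$. By Markov's inequality, $\Pr[Z>2J+t^5n]\le e^n\,2^{-2J-t^5n}$. Since $\lambda^{2t}=2^{O(t^4)}$, the total failure probability is at most

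$$(t+k)\sum_{n\ge1}\bigl(4e\lambda^{2t}2^{-t^5}\bigr)^n=o(1).\qquad\square$$

*Proof of Lemma A.1.* Take the tables of Lemma A.2. Let $T$ be a nonempty masked tree, and fix its pair $(y,y')$ and its masks. It suffices to prove the bound when $|T|\le N$. Indeed, the bound is less than $N$ for large $t$, and a larger masked tree would contain a masked subtree with exactly $N$ nodes.

**Part 1 (Few nodes have distant descendants):** Let $T_r$ be the tree of nodes of $T$ that have a descendant in $T$ with $r$ more rows. Put $n_b=|T_{bD}[b]|$, so that $n_0\le J+1$.

For $b\ge1$, extend each leaf of $T_{bD}[b]$ by a path of $D$ further nodes inside $T_{(b-1)D}[b]$. These paths are disjoint, so the resulting tree $U$ has at most $|U|/D$ leaves. By (1), it satisfies the hypothesis of Lemma A.2(1). Also $U[b-1]\subseteq T_{(b-1)D}[b-1]$. Hence

$$n_b\le|U|\le t^2(J+n_{b-1}),$$

and by induction $n_t\le(t^2+1)^t(2J+1)$.

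Let $R=tD=O(t^3)$, and let $K$ consist of $T_R$ and the empty array. We have shown that $|K|\le J\,2^{O(t\log t)}$. Every node of $T$ extends a node of $K$ by at most $R$ rows.

**Part 2 (Few arrays have large fibers):** Put $C=t^5R+1$, and call an array $u$ *crowded for* $\phi$ if $\nu_\phi(u)>C$. Consider a table $\phi$ whose arrays have $b$ columns, and suppose that $n$ arrays of $T[b]$ are crowded for it. These arrays, their ancestors and $K[b]$ form a tree with at most $|K|+nR$ nodes. Lemma A.2(2) gives $Cn\le2J+t^5(|K|+nR)$, so

$$n\le F:=2J+t^5|K|\le J\,2^{O(t\log t)}.$$

**Part 3 (Describing a node):** Call a node of $T$ an *anchor* if it lies in $K$ or its parent is crowded for some $h_\kappa$. There are at most $|K|+kF\lambda^t$ anchors.

Given $w\in T$, let $u_0$ be the last anchor on the path from the root to $w$. Write the rest of this path as $u_0,u_1,\dots,u_r=w$, where $u_a=u_{a-1}\rho^a$. Then $r\le R$. None of $u_0,\dots,u_{r-1}$ is crowded for any $h_\kappa$, since its child on the path would be a later anchor.

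Say that band $\kappa$ is *blocked at step* $a\in\{1,\dots,r\}$ if $u_{a-1}[b]$ is crowded for $g_b$ for some column $b$ in that band. For each band $\kappa\in\{2,\dots,k\}$, we make a record. If the band is never blocked, the record is empty. Otherwise, let $a_\kappa$ be the last step at which it is blocked, and record

- a column $b$ that witnesses this,
- the crowded array $u_{a_\kappa-1}[b]$, and
- the whole row $\rho^{a_\kappa}$.

Each record has at most $1+tF\lambda^t$ possible values. The anchor and a nonempty record determine $a_\kappa$, by comparing numbers of rows.

We claim that the anchor, the records and $u_{a-1}$ leave at most $C^t$ possibilities for $\rho^a$. If $a$ is one of the steps $a_\kappa$, the row is recorded. Otherwise, let $\kappa$ be the highest band blocked at step $a$, or $\kappa=1$ if there is none. This band is determined by $u_{a-1}$. We fill in the row in three stages.

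- *Bands below $\kappa$.* If $\kappa\ge2$, then $a<a_\kappa$. So the recorded array $u_{a_\kappa-1}[b]$ contains these bands of $\rho^a$.
- *Bands above $\kappa$.* These are not blocked, so (1) leaves at most $C$ values for each of their entries.
- *Band $\kappa$.* Once the other bands are fixed, (2) prescribes $\Delta h_\kappa(u_{a-1},\rho^a_{(\kappa)})$. Since $u_{a-1}$ is not crowded for $h_\kappa$, at most $C$ values remain for the whole band.

This proves the claim. Counting the anchor, the records, the value of $r$ and the rows gives

$$|T|\le(|K|+kF\lambda^t)\,(1+tF\lambda^t)^{k-1}\,(R+1)\,C^{tR}\le J^k\,2^{O(t^4\log t)}.\qquad\square$$

#### A.2.2 Adding the layers

A *code* over an alphabet $\Gamma$ assigns a coloring of $\Gamma^*$ to every infinite binary sequence $\omega=(\omega_1,\omega_2,\dots)$. Let $A(\omega,\omega')$ be the set of strings that have equal traces under $\omega$ and $\omega'$. Applying a code over $\Sigma$ to the membership bits of each language gives a scheme with $B(L,L',c)\subseteq A(\omega,\omega')$. It therefore suffices to bound $|A(\omega,\omega')|$ in terms of the first index $j$ at which $\omega$ and $\omega'$ differ.

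We number letters from $0$. The color *at position* $p$ is the color of the prefix of length $p$, so it may depend on the letters at positions less than $p$.

*Proof of Theorem 3.2.*

**Part 1 (Three tracks):** Since $q>s^{1+1/k}$, some positive multiple $M$ of $k$ satisfies $q^M\ge4s^{M(1+1/k)}$. Put $\Gamma=\Sigma^M$ and $S=s^M$. We will build a code over $\Gamma$ with palette

$$\{0,1\}\times\mathbb Z_{2S}\times\mathbb Z_{S^{1/k}},$$

whose three coordinates we call *tracks*.

This palette has at most $q^M$ elements, so each can be written as $M$ colors from the original palette, numbered from $0$. This yields a code over $\Sigma$. A string of length $aM+r$, with $0\le r<M$, receives the $r$-th of the $M$ colors assigned to its first $a$ blocks.

Suppose $|v|\geq M-1$ and $v$ has equal traces under $\omega$ and $\omega'$. Then so does the string in $\Gamma^*$ formed by its first $\lfloor(|v|+1)/M\rfloor-1$ blocks, and fewer than $2M$ letters of $v$ remain. Thus a bound $|A|\le n$ over $\Gamma$ gives $|A|\le s^{2M}(n+1)$ over $\Sigma$. From now on we work over $\Gamma$.

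On the first track, position $p$ carries $\omega_{p+1}$. Consequently every string in $A(\omega,\omega')$ has length less than $j$.

**Part 2 (Keys and parameters):** Write $p=\sum_{r\geq0} p_r(2k)^r$ in base $2k$, and define its *key* by

$$\theta(p)=\sum_{r\geq0} p_r(2k)^{-r-1}\in[0,1).$$

This is the sequence of van der Corput (1935) in base $2k$. If $\ell$ is a power of $2k$, then $\lfloor\ell\theta(p)\rfloor$ is obtained by reversing the digits of $p\bmod\ell$. Therefore:

> $(*)$ Any $\ell$ consecutive positions have exactly one key in each interval $[r/\ell,(r+1)/\ell)$, $0\le r<\ell$.

Choose rationals $\eta,\alpha\in(0,1)$ with $(2S)^{1/(1+\eta)}>S^{1+\alpha}$. For $i\ge1$, let $t_i$ be the least power of $2k$ that is at least $c_0i^2$, where $c_0\ge4/\eta$ is a large constant. Define

$$J_i=2^{i^{10}},\qquad\ell_i=t_i^4,\qquad m_i=\Bigl\lfloor\frac{t_i^3}{1+\eta}\Bigr\rfloor-1,\qquad\delta_i=\sum_{i'<i}\frac2{t_{i'}},\qquad d_i=\sum_{i'<i}2\ell_{i'} .$$

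Then $\delta_i\le\eta$ and $J_i\le2^{t_i^5}$ for all $i$. Layer $i$ uses the tables of Lemma A.1 with

$$t=t_i,\qquad J=J_i,\qquad\Lambda=\Gamma^{t_i^3},\qquad G=(\mathbb Z_{2S})^{m_i},\qquad H=(\mathbb Z_{S^{1/k}})^{\ell_i}.$$

Here $|H|=\lambda^{t/k}$ and $|G|\le\lambda^2$. If $c_0$ is large enough, then for every $i$ we also have $|G|\ge\lambda^{1+\alpha}$, and $t_i$ is large enough for the lemma.

**Part 3 (What a layer writes):** Layer $i$ reads a string as an array. For $a\geq1$, row $a$ consists of the letters at positions $(a-1)\ell_i\le p<a\ell_i$. The letter at position $p$ belongs to column $\lfloor t_i\theta(p)\rfloor+1$. By $(*)$, each row has $t_i^3$ letters in each column. Read in order, they form an entry in $\Lambda$.

The checks for row $a$ are written in *window* $a$, which consists of the positions

$$a\ell_i+d_i\le p<(a+1)\ell_i+d_i .$$

Define the *level* of position $p$ in layer $i$ as

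$$b_i(p)=\bigl\lfloor t_i\bigl((1+\eta)\theta(p)-\delta_i\bigr)\bigr\rfloor .$$

For $1\le b\le t_i$, the keys that give level $b$ form an interval of length $1/((1+\eta)t_i)$. This interval lies inside $[0,1)$, because $\delta_i+1/t_i\le\eta$. By $(*)$, every window contains at least $m_i$ positions of level $b$.

Let $y=(\omega_1,\dots,\omega_{J_i})$. For $1\le a\le J_i$, let $u$ be the first $a-1$ rows of the string and let $\rho$ be row $a$. In window $a$, layer $i$ writes the following.

- On the second track, for each $1\le b\le t_i$, it writes the $m_i$ coordinates of $g_b(y,u[b],\rho_b)$ at the first $m_i$ positions of level $b$.
- On the third track, it writes the $\ell_i$ coordinates of $\sum_\kappa h_\kappa(y,u,\rho_{(\kappa)})$, one at each position.

Everywhere else it writes zero. The second and third tracks of the code are the sums of what all layers write. Two facts follow from the definition.

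- **(a)** What layer $i$ writes at $p$ depends on the string only through letters at positions less than $p-d_i$.
- **(b)** What it writes on the second track at $p$ depends only on those of these letters whose keys are less than $b_i(p)/t_i$.

By (a), every color is a function of the corresponding prefix. Only layers with $\ell_i\le p$ contribute at $p$, so each sum is finite. The tables are finite objects with a decidable defining property and can be found by exhaustive search. This proves the computability claim.

**Part 4 (Later layers act as masks):** Suppose $\omega$ and $\omega'$ first differ at $j$. Let $i$ be the least index with $J_i\ge j$, and let $y\ne y'$ be their prefixes of length $J_i$. Layers before $i$ write the same values for both sequences. In what follows, rows, columns and windows are those of layer $i$.

Let $p$ lie in window $a$, and let $i'>i$. Since $d_{i'}\ge d_i+2\ell_i$, we have $p-d_{i'}<(a-1)\ell_i$. By (a), what layer $i'$ writes at $p$ depends only on the array $u$ of the first $a-1$ rows. If, moreover, $b_i(p)=b$, then

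$$\frac{b_{i'}(p)}{t_{i'}}\ \le\ (1+\eta)\theta(p)-\delta_i-\frac2{t_i}\ <\ \frac{b-1}{t_i}.$$

By (b), what layer $i'$ writes on the second track at $p$ depends only on $u[b-1]$.

Now consider what the layers after $i$ write in total under $\omega'$, minus what they write under $\omega$. On the third track of window $a$, this difference is a function $z(u)\in H$. On the second track, at the positions of window $a$ used for $g_b$, it is a function $z_b(u[b-1])\in G$. In both cases the argument determines $a$ through its number of rows. If the two traces agree throughout window $a$, then (1) and (2) hold for $u\rho$ with these masks.

**Part 5 (Counting):** Let $T$ consist of the empty array and, for each $a\ge1$, the first $a$ rows of every $v\in A(\omega,\omega')$ with $|v|\ge(a+1)\ell_i+d_i$. These arrays have at most $J_i$ rows, because $|v|<j$. The set $T$ is closed under taking parents, and it is masked by Part 4.

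Every string in $A(\omega,\omega')$ consists of an element of $T$ followed by fewer than $2\ell_i+d_i=d_{i+1}$ letters. Since $t_i=\Theta(i^2)$ and $d_{i+1}=O(i^9)$, Lemma A.1 gives

$$|A(\omega,\omega')|\le S^{d_{i+1}}\,|T|\le2^{O(i^9)}\cdot J_i^k\,2^{O(t_i^4\log t_i)}\le J_i^k\,2^{O(i^9)} .$$

If $i=1$, this is a constant. Otherwise $j>J_{i-1}$, so $i\le1+(\log j)^{1/10}$ and $J_i\le j\cdot2^{10i^9}$. Hence

$$|A(\omega,\omega')|\le j^k\,2^{O((\log j)^{9/10})}.$$

This bound increases with $j$, so it also covers pairs whose first difference comes earlier. Part 1 transfers it to the alphabet $\Sigma$. □

### A.3 Proof of the Lower Bound for Every Finite Palette

Write $\mathsf H$ for Shannon entropy. We use the inequality of Han (1978): for any finite family $(Z_u)$ of finitely valued random variables, the average of $\frac1r\mathsf H(Z_U)$ over all $r$-element index sets $U$ is nonincreasing in $r$. By averaging, the same holds for entropies conditioned on a further variable.

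*Proof of Theorem 3.5.* Suppose that a scheme with $q$ colors satisfies $f_c(j)\le Cj\log j$ for all $j\ge2$. Take a large $h$, put $n=\lfloor2^{h/2}\rfloor$, and draw $Y\in\{0,1\}^n$ uniformly. Fix a letter $\sigma$. For each $u\in\Sigma^h$, let $Z_u=c_{L_Y}(u\sigma^h)$. This trace has entropy at most $(2h+1)\log q$.

The variable $Z_u$ determines the traces of the $h$ strings $u\sigma,\dots,u\sigma^h$. These strings belong to every $L_y$, and different $u$ give different strings. Put $r_j=\lfloor f_c(j)/h\rfloor+1$. Since $r_jh>f_c(j)$, any $r_j$ of the variables $Z_u$ determine $Y_{\le j}=(Y_1,\dots,Y_j)$. For large $h$ we also have $r_1\le\dots\le r_n\le s^h$.

Let $E(r,j)$ be the average of $\frac1r\mathsf H(Z_U\mid Y_{\le j})$ over all $r$-element sets $U\subseteq\Sigma^h$. If $|U|=r_j$, then

$$\mathsf H(Z_U\mid Y_{\le j-1})=\mathsf H(Z_U,Y_j\mid Y_{\le j-1})=1+\mathsf H(Z_U\mid Y_{\le j}).$$

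Hence $E(r_j,j-1)=1/r_j+E(r_j,j)$. For $j<n$, Han's inequality gives $E(r_j,j)\ge E(r_{j+1},j)$. Chaining these relations yields

$$\sum_{j=1}^n\frac1{r_j}\le E(r_1,0)\le(2h+1)\log q .$$

For $j\ge h$ we have $r_j\le(C+1)\,j\log j/h$. The left side is therefore at least

$$\frac h{C+1}\sum_{j=h}^n\frac1{j\log j}=\Omega\bigl(h(\log\log n-\log\log h)\bigr)=\Omega(h\log h),$$

which is a contradiction for large $h$. □
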